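\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathcal{E}}
\newcommand{\ceil}[1]{\left\lceil #1\right\rceil}
\newcommand{\floor}[1]{\left\lfloor #1\right\rfloor}

\title{A Short Proof and a Correction of the Equilibrium Classification
for a Network Protection and Recovery Game}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A network can be kept in service by adding spare links before an attack
or by repairing it afterward. Chen, Touati and Zhu model this choice as a
three-stage game and classify its subgame perfect equilibria (SPE) in two
parameter regimes. We obtain the classification from one short argument
for both regimes, based on the fact that play after a connected initial
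network is determined by two of its cut sizes. In the first regime we
recover their proposition, with the necessary proviso that the network it
prescribes exists. In the second regime several published assertions are
false, and we give counterexamples and prove the corrected
classification. For all parameters, the SPE outcome is expressed through
two minimum network sizes. We evaluate both in closed form on a range that
contains every case in which the original paper gives a formula for the
size of a secure network. Outside this range, finding the SPE includes the
problem of maximizing girth for given numbers of nodes and links. All
proofs are elementary and self-contained.
\end{abstract}

\section{Introduction}
An infrastructure network delivers its service only while it is connected.
Its designer can guard against the loss of links by installing spare ones
in advance, or can accept an outage and rebuild. The two measures
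interact, because an adversary who expects a quick repair has less to gain
from attacking.

Chen, Touati and Zhu \cite{CTZ} study this interaction through a game in
which a designer builds a network, an adversary removes links, and the
designer may then heal the network. Their main result is a classification
of the subgame perfect equilibria (SPE). It consists of their
Proposition~1 for regime~1, where even a complete rebuild is worthwhile,
and their Lemmas~4--6, collected in their Table~III, for regime~2, where
it is not. Their proof examines the possible outcomes one at a time in
each regime.

We classify initial networks instead. The adversary's reply depends only
on the number of removals needed to disconnect the network and the number
needed to make healing unprofitable. These two numbers sort connected
networks into three types, and within a type the designer simply wants the
fewest links. Regime~1 is the special case in which the second number is
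infinite. The argument needs no split into regimes and no joint accounting
of protection and repair links.

The classification cannot be proved exactly as printed, because parts of
it are false. Our contributions are the following.
\begin{enumerate}
\item Theorem~\ref{thm:main} gives the SPE outcome for all parameters,
ties included, in terms of two minimum network sizes $\delta$ and $\beta$.
Its proof uses a single lemma.
\item Proposition~\ref{prop:1} recovers \cite[Prop.~1]{CTZ} whenever the
Harary network prescribed there exists, and settles the remaining case.
Proposition~\ref{prop:2} evaluates $\delta$ and $\beta$ in regime~2 under
a condition that holds wherever \cite{CTZ} gives a formula for $\delta$.
\item We give counterexamples to three assertions in
\cite[Lemmas~5 and 6]{CTZ}. In the rest of regime~2 we give no closed
form, and we show that one would solve the extremal girth problem.
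\end{enumerate}

\subsection{Related Work}
The game was introduced in \cite{CTZ17} and developed in \cite{CTZ}, and
we know of no other proof of its classification. The five situations, the
three candidate attacks, the use of a multiway cut to describe deterrence,
and inequality \eqref{eq:range} below all come from these papers. Their
treatment of regime~1 is already brief once Harary's theorem is granted.
Our simplification lies in making one argument serve regime~2 as well.

The least number of links for a given edge connectivity was found by
Harary \cite{Harary} and by Fulkerson and Shapley \cite{FS}. We reprove it
by an induction that adapts the edge-pinching operation familiar from
Mader's work \cite{Mader}, so that no step rests on a citation.

The cut sizes $\lambda_j$ are due to Boesch and Chen \cite{BC}, and the
inequalities \eqref{eq:cuts} are standard. The tree and ring values in
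Lemma~\ref{lem:f} appear in \cite[Thm.~3.8]{SZZ}. Minimal graphs with
$\lambda_j>j$, and bounds on their size, are studied in \cite{PML}. Evenly
subdivided cubic graphs are a known device in network reliability
\cite{BBST}. We claim no priority for these graph-theoretic ingredients.

\subsection{Organization of the Paper}
Section~\ref{sec:model} recalls the game, and Section~\ref{sec:analysis}
solves its last two stages. Section~\ref{sec:spe} proves the
classification and specializes it to each regime. Section~\ref{sec:cases}
contains the counterexamples, and Section~\ref{sec:end} closes. Two graph
constructions are proved in the appendices.

\section{Dynamic Game Formulation}\label{sec:model}
A network is a simple graph on a fixed set of $n\ge2$ nodes. Both players
observe all earlier moves.
\begin{itemize}
\item[(i)] At time $0$, the designer $D$ creates a link set $\E_1$.
\item[(ii)] At time $\tau$, the adversary $A$ removes
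$\E_A\subseteq\E_1$.
\item[(iii)] At time $\tau+\tau_R$, $D$ creates a link set $\E_2$.
\end{itemize}
Here $\tau,\tau_R\ge0$ and $0<\tau+\tau_R\le1$. The last period has length
$\sigma=1-\tau-\tau_R$. Let $x_1,x_2,x_3\in\{0,1\}$ indicate whether the
network is connected after each move, so that it is connected for a total
time $T=\tau x_1+\tau_Rx_2+\sigma x_3$. With link costs $c_D,c_A>0$, the
utilities are
\[
U_D=T-c_D(|\E_1|+|\E_2|),\qquad U_A=1-T-c_A|\E_A|.
\]
We use the tie-breaking rule of \cite{CTZ}: among equally good moves, $A$
removes the most links and $D$ creates the fewest. An SPE always means a
pure SPE obeying this rule, and one exists by backward induction.
Situations $1,\dots,5$ are the outcomes with $x_1x_2x_3=111$, $101$,
$100$, $001$, $000$, in that order.

Four integers govern the game:
\begin{gather*}
k=\max\{0,\ceil{\sigma/c_D}-1\},\\
r=\floor{\frac{\tau_R}{c_A}},\qquad a=\floor{\frac{\sigma}{c_A}},\qquad
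h=\floor{\frac{1-\tau}{c_A}}.
\end{gather*}
Note that $h\ge r+a$. In \cite{CTZ}, $r$ and $h$ are written $k_A^R$ and
$k_A^H$, and $k$ is $\floor{\sigma/c_D}$. The two versions of $k$ differ
only when $\sigma/c_D$ is a positive integer, where the tie-breaking rule
requires ours.

\section{Dynamic Game Analysis}\label{sec:analysis}
For a connected graph $G$, let $\lambda_j(G)$ be the least number of links
whose removal leaves at least $j$ components. It is $\infty$ if $G$ has
fewer than $j$ nodes. For $j\ge2$,
\begin{equation}\label{eq:cuts}
\lambda_j\ge\lambda_{j-1}+1,\qquad \lambda_j\ge j\lambda_2/2 .
\end{equation}
Indeed, restoring one link lowers the number of components by at most one.
This gives the first inequality, and shows that a smallest removal set
leaves exactly $j$ components. Each of these components is left by at
least $\lambda_2$ removed links, and each link has two ends, which gives
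the second. The argument also applies to graphs with parallel links.

\begin{definition}
For a connected network, put $\lambda=\lambda_2$ and $\mu=\lambda_{k+2}$.
The network has
\begin{itemize}
\item type 1 if $\lambda>r$ and $\mu>h$;
\item type 2 if $\lambda\le r$ and $\mu-\lambda>a$;
\item type 3 otherwise.
\end{itemize}
Let $\delta$ and $\beta$ be the least numbers of links in a network of
type 1 and of type 2, respectively, or $\infty$ if there is none.
\end{definition}

\begin{lemma}\label{lem:type}
After an initial network of type $i$, equilibrium play ends in Situation
$i$. The pair $(|\E_A|,|\E_2|)$ is $(0,0)$, $(\lambda,1)$ and $(\mu,0)$
for $i=1,2,3$, respectively.
\end{lemma}

\begin{proof}
Suppose the attack leaves $c$ components. If $c\ge2$, healing costs
$(c-1)c_D$ and earns $\sigma$, so $D$ heals exactly when $c\le k+1$. Hence
$A$ gains $0$, $\tau_R$ or $1-\tau$ according as $c=1$, $2\le c\le k+1$ or
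$c\ge k+2$. The cheapest attacks of these three kinds have utilities
\[
u_1=0,\qquad u_2=\tau_R-c_A\lambda,\qquad u_3=1-\tau-c_A\mu .
\]
$A$ takes the largest, and ties go to the later one, which removes more
links. (If $k=0$, there is no attack of the second kind. But then
$\mu=\lambda$ and $u_2\le u_3$, so this rule never selects it.)

Thus $u_1$ is selected exactly when $u_2,u_3<0$, which is type~1. Likewise
$u_2$ is selected exactly when $u_2\ge0$ and $u_2>u_3$, which is type~2.
In that case the attack leaves two components, and $D$ adds one link.
\end{proof}

\section{SPE Analysis of the Dynamic Game}\label{sec:spe}
Only the first move remains. Every tree has $\lambda_j=j-1$ for $j\le n$,
so all trees have the same type.

\begin{table*}[t]
\centering
\caption{Candidate SPE outcomes for all parameter values.}
\label{tab:spe}
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{c|l|ccc|cc}
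Situation & Available when & $|\E_1|$ & $|\E_A|$ & $|\E_2|$ & $U_D$ & $U_A$\\
\hline
1 & $\delta<\infty$ & $\delta$ & $0$ & $0$ & $1-\delta c_D$ & $0$\\
2 & $\beta<\infty$ & $\beta$ & $1$ & $1$ & $1-\tau_R-(\beta+1)c_D$ & $\tau_R-c_A$\\
3 & trees have type 3 & $n-1$ & $k+1$ & $0$ & $\tau-(n-1)c_D$ & $1-\tau-(k+1)c_A$\\
4 & $\sigma>(n-1)c_D$ & $0$ & $0$ & $n-1$ & $\sigma-(n-1)c_D$ & $\tau+\tau_R$\\
5 & $\sigma\le(n-1)c_D$ & $0$ & $0$ & $0$ & $0$ & $1$\\
\hline
\end{tabular}
\end{table*}

\begin{theorem}\label{thm:main}
Among the available rows of Table~\ref{tab:spe} with the largest $U_D$,
exactly one has the smallest $|\E_1|$. That row is the outcome of every
SPE.
\end{theorem}

\begin{proof}
We find $D$'s best first move in each of four classes.

\emph{Disconnected networks.} Here $x_1=x_2=0$, and $x_3=1$ requires $n-1$
links in total. So $U_D\le\max\{0,\sigma-(n-1)c_D\}$. The empty network
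attains this bound with the fewest links, giving row 4 or row 5.

\emph{Type 1.} By Lemma~\ref{lem:type}, $U_D=1-c_D|\E_1|$. A smallest
network is best, giving row 1.

\emph{Type 2.} Here $U_D=1-\tau_R-c_D(|\E_1|+1)$, so again a smallest
network is best. Deleting all but one link of a minimum cut lowers
$\lambda$ to $1$ and lowers $\mu$ by at most the same amount, so it
preserves type 2. A smallest network therefore has $\lambda=1$, giving
row 2.

\emph{Type 3.} Here $U_D=\tau-c_D|\E_1|$. A tree guarantees at least
$\tau-(n-1)c_D$, since $D$ may decline to heal. So a network of type 3 can
be optimal only if it is a tree, giving row 3.

Thus $D$ can force each available row and chooses one of them. No two rows
tie in both $U_D$ and $|\E_1|$: only one available row has $|\E_1|=0$,
only one has $|\E_1|=n-1$, and row 1 pays more than row 2 if
$\delta=\beta$.
\end{proof}

To evaluate $\delta$ we need the following classical count.

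\begin{lemma}[\cite{Harary,FS}]\label{lem:H}
Let $H(d)$ be the least number of links in an $n$-node network with
$\lambda_2\ge d$. Then $H(1)=n-1$, $H(d)=\ceil{nd/2}$ for
$2\le d\le n-1$, and $H(d)=\infty$ for $d\ge n$.
\end{lemma}

\begin{proof}
The proof is in Appendix~\ref{app:H}.
\end{proof}

\subsection{Regime 1: $\sigma>(n-1)c_D$}

\begin{proposition}\label{prop:1}
Let $\sigma>(n-1)c_D$. If $\tau_R<c_A$, every SPE is in Situation 1, with
$U_D=1-(n-1)c_D$ and $U_A=0$. Otherwise, put $L=c_D\ceil{n(r-1)/2}$ if
$r\le n-2$, and $L=\infty$ if $r\ge n-1$. Every SPE is then in
\begin{itemize}
\item[(i)] Situation 1, with $U_D=1-c_D\ceil{n(r+1)/2}$ and $U_A=0$, if
$\tau_R>L$ and $\tau+\tau_R>L+c_D$;
\item[(ii)] Situation 2, with $U_D=1-\tau_R-nc_D$ and $U_A=\tau_R-c_A$, if
$\tau>c_D$ and $\tau_R\le L$;
\item[(iii)] Situation 4, with $U_D=\sigma-(n-1)c_D$ and
$U_A=\tau+\tau_R$, if $\tau\le c_D$ and $\tau+\tau_R\le L+c_D$.
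\end{itemize}
\end{proposition}

\begin{proof}
Here $k+2>n$, so $\mu=\infty$. A connected network has type 1 if
$\lambda>r$ and type 2 otherwise, whence $\delta=H(r+1)$. If $r=0$, only
rows 1 and 4 are available, and row 1 is better. If $r\ge1$, then
$\beta=n-1$, and $U_D$ in rows 1, 2, 4 equals $1-nc_D$ minus
\[
L,\qquad \tau_R,\qquad \tau+\tau_R-c_D,
\]
respectively. The least of these three numbers wins, with ties going to
the later one.
\end{proof}

\textit{Remark:} For $r\le n-2$ this is \cite[Prop.~1]{CTZ} together with
its boundary cases. Uniqueness there must be read as uniqueness of the
outcome, since nodes can be relabeled. For $r\ge n-1$, the printed case
(i) asks for more than $\binom n2$ links, so the change to $L=\infty$ is
necessary.

\subsection{Regime 2: $\sigma\le(n-1)c_D$}
Now $k\le n-2$, and trees have $(\lambda,\mu)=(1,k+1)$. Row~3 is therefore
available exactly when
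\begin{equation}\label{eq:row3}
(r=0\text{ and }h>k)\quad\text{or}\quad(r\ge1\text{ and }a\ge k).
\end{equation}
We evaluate $\delta$ and $\beta$ under the condition
\begin{equation}\label{eq:range}
h\le k+r+1 .
\end{equation}
The formula for $\delta$ in \cite{CTZ} assumes
$h\le\floor{(1-\tau)/c_D}$, which holds for instance when $c_A\ge c_D$.
That assumption implies \eqref{eq:range}, because with
$c=\max\{c_A,c_D\}$ it gives $hc\le\sigma+\tau_R<(k+1)c+(r+1)c$.

\begin{proposition}\label{prop:2}
Let $\sigma\le(n-1)c_D$ and assume \eqref{eq:range}. If $h\le k+r$, then
$\delta=H(r+1)$. If $h=k+r+1$, then
\[
\delta=\begin{cases}
H(r+2), & k=0,\\
n, & k\ge1,\ r=0,\\
n+\ceil{\frac{n}{3k+2}}, & k\ge1,\ r=1,\ n\ge4,\\
H(r+1), & k\ge1,\ r\ge2 .
\end{cases}
\]
If $r\ge1$ and $k\ge1$, then
\[
\beta=\begin{cases}
n-1, & a<k,\\
n, & a=k,\ n\ge4,\\
n+\ceil{\frac{n-1}{3k-1}}, & a=k+1,\ n\ge5 .
\end{cases}
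\]
In each case not listed, the quantity concerned is $\infty$.
\end{proposition}

Both formulas use the next lemma. Write $f(N,j,p)$ for the least number of
links in a connected simple graph with $N$ nodes and $\lambda_j>p$, or
$\infty$ if there is none.

\begin{lemma}\label{lem:f}
For $2\le j\le N$ and $p\le j$,
\[
f(N,j,p)=\begin{cases}
N-1, & p\le j-2,\\
N, & p=j-1,\ N\ge3,\\
N+\ceil{\frac{N}{3j-4}}, & p=j,\ N\ge4,\\
\infty, & \text{otherwise.}
\end{cases}
\]
In the second and third lines, some optimal graph has $\lambda_2\ge2$.
\end{lemma}

\begin{proof}
The proof is in Appendix~\ref{app:f}.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:2}]
By \eqref{eq:cuts}, a network with $\lambda\ge r+1$ has
\[
\mu\ge r+1+k\qquad\text{and}\qquad\mu\ge r+1+k(r+1)/2 .
\]
So $\mu>h$ is automatic if $h\le k+r$, and also if $k\ge1$ and $r\ge2$. In
these cases $\delta=H(r+1)$. Now let $h=k+r+1$. If $k=0$, then
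$\mu=\lambda$ and $\delta=H(h+1)$. If $r\le1$, then $\delta=f(n,k+2,h)$,
because the optimal graphs of Lemma~\ref{lem:f} also satisfy $\lambda>r$.

Type 2 is impossible if $r=0$ or $k=0$, so let $r,k\ge1$. We saw that a
smallest network $G$ of type 2 has a bridge $e$. Let $G/e$ be obtained by
contracting $e$. Removing a set of other links leaves equally many
components in $G$ and in $G/e$, and removing $e$ as well adds one. Hence
\begin{align*}
\mu(G)&=\min\{\lambda_{k+2}(G/e),\,1+\lambda_{k+1}(G/e)\}\\
&=1+\lambda_{k+1}(G/e)
\end{align*}
by \eqref{eq:cuts}. A connected network with a bridge $e$ thus has type 2
exactly when $\lambda_{k+1}(G/e)>a$. The graph $G/e$ is simple, and every
connected simple graph on $n-1$ nodes arises in this way, by attaching a
leaf. So $\beta=1+f(n-1,k+1,a)$. Lemma~\ref{lem:f} applies because
$a\le h-r\le k+1$.
\end{proof}

\textit{Remark:} With $k$ as in Section~\ref{sec:model}, the regime~2
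statements of \cite{CTZ} compare with ours as follows.
\begin{itemize}
\item Their Lemma~4 is given by rows 3 and 5 and the absence of row 4. Its
condition $h\ge k+1$ follows from \eqref{eq:row3}.
\item In their Lemma~5, the conclusions $|\E_A|=|\E_2|=1$,
$U_A=\tau_R-c_A$ and $c_A\le\tau_R$ hold at every SPE in Situation~2. The
stated $|\E_1|$ and $U_D$ are correct when $a<k$. The assertion that $a<k$
is necessary is false.
\item In their Lemma~6, Situation 1 is correctly excluded when
$\tau_R/c_A>n-1$, since $\lambda\le n-1$. Its exclusion when
$h>\floor{(1-\tau)/c_D}$ is false. Their formula for $\delta$ agrees with
our finite values, except in its fourth line ($r=1$, $h\ne k+1$) and when
$r=0$ and $h<k$. Their two utility tests compare row 1 with the empty
network and with an unhealed tree. Theorem~\ref{thm:main} adds the
comparison with row~2.
\end{itemize}

\section{Case Studies}\label{sec:cases}
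\subsection{Counterexamples in Regime 2}
Take $n=10$ and $c_D=0.05$, as in the first case study of \cite{CTZ}.
Table~\ref{tab:ex} lists three instances. Each satisfies \eqref{eq:row3},
\eqref{eq:range} and the standing assumptions $c_A<1-\tau$ and
$c_D<1/(n-1)$ of \cite{CTZ}. None of the ratios defining $k,r,a,h$ is an
integer, so the discrepancies do not come from tie-breaking.

\begin{table}[h]
\centering
\caption{Three instances, with the SPE utility in bold.}
\label{tab:ex}
\renewcommand{\arraystretch}{1.15}
\begin{tabular}{l|ccc}
 & (a) & (b) & (c)\\
\hline
$\tau,\ \tau_R$ & $0.87,\ 0.02$ & $0.73,\ 0.09$ & $0.66,\ 0.16$\\
$c_A$ & $0.04$ & $0.05$ & $0.05$\\
$k,r,a,h$ & $2,0,2,3$ & $3,1,3,5$ & $3,3,3,6$\\
$\delta,\ \beta$ & $10,\ \infty$ & $11,\ 10$ & $20,\ 10$\\
\hline
$U_D$ in row 1 & $\mathbf{0.50}$ & $\mathbf{0.45}$ & $0$\\
$U_D$ in row 2 & unavailable & $0.36$ & $\mathbf{0.29}$\\
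$U_D$ in row 3 & $0.42$ & $0.28$ & $0.21$\\
\hline
\end{tabular}
\end{table}

In (a), $D$ builds a ring and is not attacked. Since
$h=3>2=\floor{(1-\tau)/c_D}$, \cite[Lemma~6]{CTZ} excludes this outcome.

In (b), $D$ can join two nodes by three paths with 4, 4 and 3 links, and
is not attacked. This network has 11 links, while the formula of
\cite[Lemma~6]{CTZ} gives $\delta=15$.

In (c), $D$ can build a nine-node ring with one leaf. Cutting off the leaf
earns $A$ a utility of $0.11$. Preventing recovery takes five removals and
earns only $0.09$. The SPE is in Situation~2 with $|\E_1|=n$ and $a=k$,
contrary to \cite[Lemma~5]{CTZ}.

Instances (a) and (c) have the same cause. The proofs in \cite{CTZ}
subtract the spare links built at time $0$ from the number of links that
$D$ is willing to repair. At the last stage that expense is sunk, so it
does not affect the decision to heal.

\subsection{Parameters Outside the Explicit Range}
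Theorem~\ref{thm:main} holds without \eqref{eq:range}, but evaluating it
then includes a classical extremal problem.

\begin{proposition}\label{prop:girth}
Let $g\ge3$ and $n\le m\le2n-g-1$ be integers. There are parameters for
which the SPE has $|\E_1|=m$ if and only if some connected network with
$n$ nodes and $m$ links has no cycle shorter than $g$.
\end{proposition}

\begin{proof}
Take $c_D=1/(2n)$, $\sigma=(n-g+\frac12)c_D$, $c_A=\sigma/(m-g+1)$ and
$\tau_R=c_A/2$. Then $k=n-g$, $r=0$, $h=m-g+1$ and $\beta=\infty$.

Keeping only $g-2$ links leaves at least $k+2$ components, so
$\mu\le|\E_1|-g+2$ and $\delta\ge m$. A connected network with exactly $m$
links has $\mu>h$ if and only if keeping any $g-1$ of them leaves at most
$n-g+1$ components. This says that any $g-1$ links form a forest, that is,
no cycle is shorter than $g$. So $\delta=m$ exactly when the stated
network exists.

If $\delta=m$, row 1 wins, because $mc_D<1$ and $(m-n+1)c_D<\sigma$. If
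$\delta>m$, no row has $|\E_1|=m$.
\end{proof}

A closed form valid for all parameters would therefore give the largest
girth of a connected graph with, for example, $n$ nodes and $3n/2$ links.
The version of this question for regular graphs is the cage problem, where
the record for cubic graphs of girth 14 is still being improved \cite{EK}.

\section{Conclusion}\label{sec:end}
Two cut sizes of the initial network determine the attack and the
recovery, and the SPE follows by comparing at most four candidates. This
gives one proof for both regimes of \cite{CTZ}, confirms their regime~1
result when the prescribed network exists, and corrects their regime~2
result. The outcome is explicit in regime~1 and under \eqref{eq:range}.
Extending the explicit range is now purely a question of extremal graph
theory.

\appendices

\section{Proof of Lemma~\ref{lem:H}}\label{app:H}
\begin{proof}
Trees settle $d=1$. If $\lambda_2\ge d$, every degree is at least $d$,
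which forces $d\le n-1$ and at least $\ceil{nd/2}$ links. For fixed
$d\ge2$ we attain this bound by induction on $n$.

For $n=d+1$ take the complete graph, and for $n=d+2$ take the complete
graph minus a maximum matching. Both have $\ceil{nd/2}$ links and minimum
degree $d$. The smaller side of a cut has $s\le n/2\le d$ nodes, so the
cut has at least $s(d+1-s)\ge d$ links.

To pass from $n$ to $n+2$, choose a path $v_1\cdots v_d$, which exists
because all degrees are at least $d$. Delete its $d-1$ links. The graph
stays connected. Add two nodes $x,y$, the link $xy$, and the links $v_ix$
and $yv_{i+1}$ for $1\le i<d$. The net gain is $d$ links, as required.
Consider any cut of the new graph.
\begin{itemize}
\item If it separates $x$ from $y$, it meets $d$ link-disjoint paths: the
link $xy$, the paths $xv_iy$ for $1<i<d$, and a path that goes from $x$ to
$v_1$, along surviving old links to $v_d$, and then to $y$.
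\item If it keeps $x,y$ together and splits the old nodes, it had at least
$d$ links in the old graph. Each deleted link $v_iv_{i+1}$ among them is
replaced in the cut by $v_ix$ or $yv_{i+1}$.
\item Otherwise one side is $\{x,y\}$, and the cut has $2(d-1)\ge d$
links.\qedhere
\end{itemize}
\end{proof}

\section{Proof of Lemma~\ref{lem:f}}\label{app:f}
\begin{proof}
Trees have $\lambda_j=j-1$, and rings, which exist for $N\ge3$, have
$\lambda_j=j$. This settles $p<j$. Let $p=j$. A connected graph with at
most $N$ links becomes a tree after at most one removal, so it has
$\lambda_j\le j$. Hence a graph with $\lambda_j>j$ has $N+t$ links with
$t\ge1$, which requires $N\ge4$.

\emph{Lower bound.} Delete leaves repeatedly, and let $B$ be the set of
links so deleted. The remaining graph has minimum degree at least $2$ and
$t$ more links than nodes. Its links therefore split into threads, meaning
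paths (possibly closed) whose inner nodes have degree $2$ and whose ends
have degree at least $3$. If there are $s$ threads, there are $s-t$ nodes
of degree at least $3$. So $3(s-t)\le2s$, that is, $s\le3t$.

Let $P$ be a thread. When links of $B\cup P$ are removed one by one from
the original graph, every removal except the first one in $P$ creates a
new component. Thus $\lambda_j>j$ forces $|B|+|P|\le j-1$. Summing over
the threads gives $N+t\le3t(j-1)$, that is, $t\ge N/(3j-4)$.

\emph{Construction.} For $j=2$, use Lemma~\ref{lem:H} with $d=3$. For
$j\ge3$, put $t=\ceil{N/(3j-4)}$, so that $0\le N-2t\le3t(j-2)$. Let $K$
have $2t$ nodes, $3t$ links and $\lambda_2\ge3$. It is given by
Lemma~\ref{lem:H} if $t\ge2$, and by three parallel links if $t=1$.
Subdivide the links of $K$ with $N-2t$ new nodes, spread as evenly as
possible. Each link becomes a path with at most $j-1$ links. The result
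has $N+t$ links and no bridge. It is simple, because for $t=1$ at least
two links are subdivided.

Remove any $j$ links. They meet $q\ge2$ of the paths, and they cut out
$j-q$ components that contain no node of $K$. The other components
correspond to those of $K$ with $q$ links removed. By \eqref{eq:cuts},
these number at most $\max\{1,2q/3\}<q$. Fewer than $j$ components remain
in total, so $\lambda_j>j$.
\end{proof}

\end{document}
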